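# The price of a flexible penalty function: one parameter is free, two cost a logarithm

Claude

*Autonomous unpublished manuscript*

A flexible penalty function lets its parameters range over a set. We determine the worst-case cost of this freedom for one and two parameters. The problems considered are nonconvex, with Lipschitz gradients, an objective bounded below and bounded constraint violations. Some unknown parameter vector in a fixed box is assumed to be adequate, meaning that approximate stationary points of its penalty function are nearly feasible. If that vector were known, the optimal number of first-order evaluations would be of order $K\asymp\varepsilon^{-2}$. We prove that the optimal expected number for randomized methods, in unrestricted dimension, is $\Theta(K)$ with one unknown parameter and $\Theta(K\log K)$ with two. A random walk of the parameters attains both bounds. The lower bound comes from a discrete Monge–Ampère equation.

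*Keywords:* nonlinear programming; penalty functions; evaluation complexity; lower bounds; Monge–Ampère equation.

## 1. Introduction

This paper concerns the cost of choosing penalty parameters for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)=0\ \ (\text{or } c_i(x)\leqslant 0),\qquad i=1,\dots,p,\tag{1.1}$$

where each $c_i$ is a smooth block of constraints. With $\theta_i(x)$ measuring the violation of block $i$, steps are judged by the penalty function

$$\phi_\pi(x)\triangleq f(x)+\sum_{i=1}^p\pi_i\theta_i(x).\tag{1.2}$$

The classical approach maintains one value of $\pi$ at a time (Han, 1977; Powell, 1978). For a suitable fixed value, $O(\varepsilon^{-2})$ evaluations yield an $\varepsilon$-stationary point (Cartis *et al.*, 2011). This order is optimal even without constraints (Carmon *et al.*, 2020). A suitable value is rarely known, however, and letting the weights move both up and down can cause cycling (Chamberlain, 1979). Filters dispense with the parameter (Fletcher & Leyffer, 2002). Curtis & Nocedal (2008) instead keep an interval of values and accept a step that is good for any of them. They prove global convergence under a full-rank assumption and report savings in evaluations.

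Their proposal raises a basic question. Can a method that is given only a range of parameters be as efficient as one that is told the right value? We assume no constraint qualification. We require only that the range contain an *adequate* value, one whose penalty function has no approximate stationary points with significant infeasibility. Let $K$ be the optimal order of the cost when that value is known. Under the smoothness and boundedness conditions of Assumption 2.1, the optimal expected costs for randomized first-order methods are as follows.

- With one parameter, the cost is $\Theta(K)$.
- With two parameters, the cost is $\Theta(K\log K)$.
- With two parameters and a square of adequate values of side $\rho$, the cost is $\Theta\big(K\log(2+\min\{1/\rho,K\})\big)$.

The main contribution is the lower bound for two parameters. It applies to every way of computing and accepting steps from first-order information, including filters, corrections and restarts. Hiding a separate obstacle near each parameter value gives only $\Omega(K)$. To gain the logarithm, we construct obstacles that overlap at all scales and remain effective in whatever order they are met.

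Related complexity results concern solution paths and Pareto fronts. Dong *et al.* (2025) treat strongly convex parametric families and review earlier work on convex paths. For $m$ nonconvex objectives, the bounds of Custódio *et al.* (2021) and Lapucci *et al.* (2024) for list-based methods involve $\varepsilon^{-2m}$, with stopping criteria different from ours. Sampaio (2025) gives lower bounds for finding a single Pareto stationary point. We know of no published bound separating a two-parameter family from a single nonconvex problem. Corollary 4.9 gives such a separation for smooth weighted sums as well.

## 2. Flexible penalty functions and their cost

This section defines the problem class and the measure of cost. Let $p\in\{1,2\}$ and

$$\theta_i(x)\triangleq\max_{\mu\in B_i}\mu^{\mathrm T}c_i(x).$$

For an equality block, $B_i$ is the unit ball of a norm. For an inequality block, it is the non-negative part of such a ball. The parameters range over $\Pi\triangleq[1,2]^p$. Any box $\prod_i[\pi_i^l,2\pi_i^l]$ reduces to this one by scaling the constraints.

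Let $A_i$ be the Jacobian of $c_i$. For $L>0$, define the model

$$m_\pi(x;d)\triangleq f(x)+\nabla f(x)^{\mathrm T}d+\sum_i\pi_i\max_{\mu\in B_i}\mu^{\mathrm T}\big(c_i(x)+A_i(x)d\big)+\tfrac{5L}{2}\|d\|^2$$

and its reduction $\mathrm{mred}_\pi(x)\triangleq\phi_\pi(x)-\min_d m_\pi(x;d)$. Exchanging the minimum and the maxima gives

$$\mathrm{mred}_\pi(x)=\min_{\mu_i\in B_i}\Big\{\frac1{10L}\Big\|\nabla f+\sum_i\pi_iA_i^{\mathrm T}\mu_i\Big\|^2+\sum_i\pi_i\big(\theta_i-\mu_i^{\mathrm T}c_i\big)\Big\}.\tag{2.1}$$

Fix $\delta>0$. A point $x$ is *nearly feasible* if $\theta_i(x)\leqslant2\delta$ for all $i$. It is a *$\delta$-solution* if, in addition, $\mathrm{mred}_\pi(x)\leqslant\delta$ for some $\pi\in\Pi$. By (2.1), such a point satisfies the first-order optimality conditions approximately, with a Lagrangian gradient of norm at most $\varepsilon\triangleq\sqrt{10L\delta}$. We call $\pi$ *adequate* if every $x$ with $\mathrm{mred}_\pi(x)\leqslant\delta$ is nearly feasible.

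ASSUMPTION 2.1 For given $L>0$, $\Delta\geqslant\delta$ and $\rho\in[0,1]$, the following hold.

(a) The gradients of $f$ and of all functions $\mu^{\mathrm T}c_i$, $\mu\in B_i$, are $L$-Lipschitz on $\mathbb R^n$.

(b) The starting point satisfies $f(x_0)-\inf f\leqslant\Delta$, and $\theta_i\leqslant\Delta$ on $\mathbb R^n$.

(c) Some translate of $[0,\rho]^p$ lies in $\Pi$ and consists of adequate vectors.

For $\rho=0$, part (c) asks for a single adequate vector. Part (a) gives $\phi_\pi(x+d)\leqslant m_\pi(x;d)$, so a step to the model minimizer reduces $\phi_\pi$ by at least $\mathrm{mred}_\pi(x)$. A known adequate vector therefore yields a $\delta$-solution in $O(K)$ steps, where

$$K\triangleq\Delta/\delta=10L\Delta/\varepsilon^2.$$

An *evaluation* returns the values and first derivatives of $f$ and all $c_i$ at one point. A *method* knows $L,\Delta,\delta,\rho$ and selects evaluation points by any measurable, possibly randomized, rule. Its cost is the expected number of evaluations up to the first one at a $\delta$-solution. Let $\mathcal C_p(K,\rho)$ be the infimum over methods of the worst cost over problems of all dimensions satisfying Assumption 2.1. Scaling the functions and variables shows that it depends on $L,\Delta,\delta$ only through $K$.

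*Notation.* Norms are Euclidean unless marked otherwise, $z_+\triangleq\max\{z,0\}$ and $1/0\triangleq\infty$. The vector of ones is $\mathbf 1$. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

## 3. A random walk framework

Changing $\pi$ can undo progress, because it changes the merit value of the current iterate. With one parameter this is harmless: a single upward sweep through the interval adds at most $\Delta$ in total. The lower parameter of Curtis & Nocedal (2008) moves in this monotone way.

With two parameters, any path through a fine grid is long. However, $\phi_\pi(x)$ is affine in $\pi$, so a move with mean zero costs nothing in expectation. This suggests the following method.

ALGORITHM 3.1 **Flexible penalty method with a random walk**

1. Set $q\leftarrow\min\{\lceil1/\rho\rceil,\lceil3\sqrt K\rceil\}$, $\pi\leftarrow\mathbf 1$ and $x\leftarrow x_0$. Evaluate at $x$.
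2. While $\mathrm{mred}_\pi(x)>\delta/8$, set $x\leftarrow x+\arg\min_d m_\pi(x;d)$ and evaluate at $x$.
3. If $x$ is nearly feasible, stop.
4. Choose $i\in\{1,\dots,p\}$ uniformly. If $1<\pi_i<2$, add $\pm1/q$ to $\pi_i$ with equal probabilities. Otherwise, move $\pi_i$ inwards by $1/q$. Go to step 2.

Step 2 is finite since $\phi_\pi$ is bounded below. Step 4 requires no evaluation.

### 3.1 *Global analysis*

Assumption 2.1 is in force throughout this subsection. We first check that the grid is fine enough.

LEMMA 3.2 There is a grid point $\pi^\circ$ such that every $x$ with $\mathrm{mred}_{\pi^\circ}(x)\leqslant\delta/8$ is nearly feasible.

*Proof.* If $q\geqslant1/\rho$, some grid point is adequate. Otherwise $q\geqslant3\sqrt K$. Choose an adequate $\pi^*$ and a grid point with $\|\pi^\circ-\pi^*\|_\infty\leqslant1/q$.

Suppose $\mathrm{mred}_{\pi^\circ}(x)\leqslant\delta/8$, and let $\mu_i$ attain the minimum in (2.1). Then $\mu_i^{\mathrm T}c_i(x)\geqslant-\Delta$. The function $\mu_i^{\mathrm T}c_i$ is bounded above by $\Delta$ and has an $L$-Lipschitz gradient, so

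$$\|A_i^{\mathrm T}\mu_i\|^2\leqslant2L\big(\Delta-\mu_i^{\mathrm T}c_i(x)\big)\leqslant4L\Delta.$$

Using the same $\mu_i$ for $\pi^*$, together with $\pi^*_i\leqslant2\pi_i^\circ$, gives

$$\mathrm{mred}_{\pi^*}(x)\leqslant2\,\mathrm{mred}_{\pi^\circ}(x)+\frac{16\Delta}{5q^2}\leqslant\delta.\qquad\square$$

The next result bounds the effect of one parameter move. Define $P(x,\pi)\triangleq\phi_\pi(x)+\Delta\|\pi-\frac32\mathbf 1\|^2$.

LEMMA 3.3 Conditionally on the past, step 4 increases $P$ by at most $\Delta/q^2$ in expectation.

*Proof.* For an interior coordinate, the mean change in $\phi_\pi(x)$ is zero and that in the quadratic term is $\Delta/q^2$. For a boundary coordinate, $\phi_\pi(x)$ rises by at most $\Delta/q$ and the quadratic term changes by $\Delta(1/q^2-1/q)$. □

These two facts give the upper bounds.

THEOREM 3.4 Under Assumption 2.1, Algorithm 3.1 stops almost surely at a $\delta$-solution. Its expected number of evaluations is $O(K)$ for $p=1$ and $O\big(K\log(2+\min\{1/\rho,K\})\big)$ for $p=2$.

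*Proof.* The parameter process is simple random walk on $(\mathbb Z/2q\mathbb Z)^p$, folded onto the grid. The maximal expected hitting time on this torus is $O(q^2)$ for $p=1$ and $O(q^2\log2q)$ for $p=2$ (Levin & Peres, 2017, Chapter 10). By Lemma 3.2, the same bounds hold for the expectation of the number $S$ of parameter moves.

Initially $P\leqslant\inf f+6\Delta$, and always $P\geqslant\inf f$. Each step in $x$ reduces $P$ by at least $\delta/8$. Sum Lemma 3.3 over the first $\min\{S,k\}$ moves and let $k\to\infty$. The expected number of steps in $x$ is then at most $8K(6+\mathbb E S/q^2)$. □

For $p=1$, replacing step 4 by the upward sweep gives the bound $O(K)$ deterministically.

## 4. Lower bounds

We now prove that the logarithm cannot be removed. The least merit value available at a given stage is a concave function of $\pi$. On a planar grid of $N$ parameter values, such a function can be lowered independently at each value by order $1/N$ without losing concavity. Hiding these reductions behind hard subproblems forces a total reduction of order one, which is the cost of a single run.

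We shall instead arrange reductions of order $(\log N)/N$, available in every order, while the function stays concave and bounded. It is convenient to work with its negative.

### 4.1 *A family of convex functions*

In this section $q\geqslant1$ is a free integer. Put

$$N\triangleq q^2,\qquad V\triangleq\{1,1+1/q,\dots,2-1/q\}^2,\qquad Y\triangleq[0,1]^2.$$

We call the elements of $V$ *sites*. For heights $\psi\in\mathbb R^V$, the set of supporting slopes at a site $u$ is the cell

$$Y_u\triangleq\{y\in Y:\psi_v\geqslant\psi_u+y^{\mathrm T}(v-u)\text{ for all }v\in V\}.$$

The cells cover $Y$ and overlap in null sets. Let $a_u(\psi)$ be the area of $Y_u$, and define

$$\kappa_{uv}\triangleq\frac{\operatorname{length}(Y_u\cap Y_v)}{\|u-v\|},\qquad(\Lambda w)_u\triangleq\sum_{v\ne u}\kappa_{uv}(w_u-w_v).$$

We use one standard fact from semi-discrete optimal transport. On the open set where all $a_u$ are positive, the map $\psi\mapsto a(\psi)$ is continuously differentiable with Jacobian $-\Lambda$ (Gu *et al.*, 2016; Kitagawa *et al.*, 2019).

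Our family is defined by the discrete Monge–Ampère equation

$$Na_u(\psi)=1+\tfrac18(\psi_u-\tau_u),\qquad u\in V.\tag{4.1}$$

LEMMA 4.1 For $\tau\in[0,2]^V$, equation (4.1) has a unique solution $\psi(\tau)$. It satisfies $\frac12\leqslant Na_u\leqslant\frac32$ and $-4\leqslant\psi_u\leqslant6$. It is continuously differentiable in $\tau$, and its Jacobian

$$J=(I+8N\Lambda)^{-1}$$

has non-negative entries and unit row sums.

*Proof.* Equation (4.1) is the optimality condition for the differentiable, strongly convex function

$$\psi\mapsto\int_Y\max_u\,(u^{\mathrm T}y-\psi_u)\,\mathrm dy+\frac1N\sum_u\Big(\psi_u+\tfrac1{16}(\psi_u-\tau_u)^2\Big).$$

Let $u$ have the largest cell. Since $Y_u$ is nonempty, $\psi_u-\psi_v\leqslant2$ for all $v$, and (4.1) gives $N(a_u-a_v)\leqslant\frac12$. The numbers $Na_v$ have mean one, so they all lie in $[\frac12,\frac32]$. The bounds on $\psi$ follow from (4.1).

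The implicit function theorem gives the formula for $J$. The matrix $I+8N\Lambda$ is strictly diagonally dominant with positive diagonal and non-positive off-diagonal entries, so its inverse is non-negative. Finally, $\Lambda\mathbf 1=0$. □

Our aim is a lower bound on the diagonal of $J$. The next two lemmas are discrete counterparts of known estimates for sections of convex functions and for the Green function of the linearized Monge–Ampère operator (Caffarelli & Gutiérrez, 1997; Le, 2016). We prove them directly.

Fix $\tau$, a site $v$ and a slope $y\in Y_v$, and put

$$s_u\triangleq\psi_u-\psi_v-y^{\mathrm T}(u-v).$$

LEMMA 4.2 We have $0\leqslant s_u\leqslant2$. For $r\geqslant1/q$, the number of sites with $s_u\leqslant r$ is $O(Nr)$.

*Proof.* Non-negativity holds because $y\in Y_v$. For any sites $u,u'$ and any $y'\in Y_u$,

$$s_{u'}\geqslant s_u+(y'-y)^{\mathrm T}(u'-u).\tag{4.2}$$

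Taking $u'=v$ gives $s_u\leqslant2$.

Let $Q$ be the convex hull of the sites with $s_u\leqslant r$. If $Q$ lies in a strip of width $16/q$, it contains $O(q)=O(Nr)$ sites. Otherwise, John's theorem (see Ball, 1997) gives a point $z$ and a centred ellipse $E$ with $z+E\subset Q\subset z+2E$, and both semi-axes of $E$ exceed $4/q$.

Write $|E|$ for the area of $E$. The squares of side $1/q$ centred at the sites in $z+\frac12E$ cover $z+\frac14E$. Those centred at the sites in $Q$ lie in $z+3E$. Hence $z+\frac12E$ contains at least $N|E|/16$ sites, and $Q$ contains at most $9N|E|$.

If $u\in z+\frac12E$, then $u+\frac12E\subset Q$. By (4.2), $Y_u\subset y+2rE^\circ$, where $E^\circ$ is the polar ellipse. Each cell has area at least $1/(2N)$, and $|E||E^\circ|\leqslant10$. Therefore

$$|E|/32\leqslant40r^2/|E|,$$

so $|E|\leqslant36r$. □

The following estimate is the source of the logarithm.

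LEMMA 4.3 There is an absolute constant $\gamma>0$ such that, for all $\tau\in[0,2]^V$ and $v\in V$,

$$J_{vv}\geqslant\Gamma\triangleq\frac{\gamma\log3q}{N}.$$

*Proof.* Twice the area of a polygon is the sum of its edge lengths multiplied by the signed distances from $y$ to the edge lines. For the edge $Y_u\cap Y_{u'}$ of $Y_u$, this distance is $(s_{u'}-s_u)/\|u'-u\|$. For an edge on the boundary of $Y$, it is non-negative. Thus

$$\sum_{u'\neq u}\kappa_{uu'}(s_{u'}-s_u)\leqslant2a_u\leqslant3/N.\tag{4.3}$$

Put $\hat s_u\triangleq s_u+1/q\in[1/q,3]$ and $w_u\triangleq\log(3/\hat s_u)$. Grouping the sites by the dyadic size of $\hat s_u$ and using Lemma 4.2 gives

$$\sum_uw_u^2=O(N),\qquad\sum_u1/\hat s_u=O(N\log3q).$$

The inequality $(\log a-\log b)^2\leqslant(a-b)^2/(ab)$ and (4.3) yield

$$\begin{aligned}w^{\mathrm T}\Lambda w&\leqslant\sum_{\{u,u'\}}\kappa_{uu'}(s_{u'}-s_u)\Big(\frac1{\hat s_u}-\frac1{\hat s_{u'}}\Big)\\&=\sum_u\frac1{\hat s_u}\sum_{u'\ne u}\kappa_{uu'}(s_{u'}-s_u)=O(\log3q).\end{aligned}$$

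Since $J$ is symmetric positive definite, the Cauchy–Schwarz inequality gives

$$(\log3q)^2=w_v^2\leqslant J_{vv}\,w^{\mathrm T}(I+8N\Lambda)w\leqslant J_{vv}\,O(N\log3q).\qquad\square$$

### 4.2 *The hard problems*

We next attach a chain of hidden directions to each site. The directions must be discovered one after another, a device taken from lower bounds for unconstrained problems (Carmon *et al.*, 2020). Lemma 4.3 determines how long the chains can be. A gate prevents an evaluation from advancing more than one chain, and only one chain leads to feasibility.

Fix four $C^\infty$ functions on $\mathbb R$ whose derivatives have compact support:

- $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$ and $0\leqslant\sigma'\leqslant2$;
- $0\leqslant\zeta\leqslant1$, $0\leqslant\zeta'\leqslant\frac18$, and $\zeta'=\frac18$ on $[-3,3]$;
- $\chi$ is non-increasing, $\chi=0$ on $[1,\infty)$ and $\chi'\leqslant-6$ on $[-1,\frac14]$;
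- $h\geqslant0$ is non-increasing, constant on $(-\infty,0]$, and $h'\leqslant-13-4\max\chi$ on $[\frac14,2]$.

Let $\gamma_0>0$ be a sufficiently small absolute constant, and let

$$0<\eta\leqslant\gamma_0/N^2,\qquad T\triangleq\lfloor\gamma_0\Gamma\eta^{-4}\rfloor.$$

Since $\gamma/N\leqslant\Gamma\leqslant1$, we have $1\leqslant T\leqslant\eta^{-4}$.

For $t\in\mathbb R^V$, with $\zeta$ applied componentwise, define the smoothed heights

$$H_u(t)\triangleq\tfrac12\|u-\mathbf 1\|^2+\int_{[0,1]^V}\psi_u(\zeta(t)+\omega)\,\mathrm d\omega.$$

Lemmas 4.1 and 4.3 give $-4\leqslant H_u\leqslant7$ and

$$\frac{\partial H_u}{\partial t_v}\geqslant0,\qquad\sum_v\frac{\partial H_u}{\partial t_v}\leqslant1,\qquad\frac{\partial H_v}{\partial t_v}\geqslant\frac\Gamma8\ \text{ if }|t_v|\leqslant3.\tag{4.4}$$

The second partial derivatives of $H_u$ are $O(1)$, because differentiating a unit-interval average once produces a difference of values of $\psi_u$. Averaging supporting slopes shows that, for each $t$ and $v$, some $\hat y\in[0,2]^2$ satisfies

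$$H_u\geqslant H_v+\hat y^{\mathrm T}(u-v)+\frac1{2N}\qquad\text{for all }u\ne v.\tag{4.5}$$

For $y\in\mathbb R^2$, put $\ell_u\triangleq u^{\mathrm T}y-H_u(t)$ and

$$F(y,t)\triangleq\eta\log\sum_u\mathrm e^{\ell_u/\eta}+2\operatorname{dist}(y,[0,2]^2)^2+\sum_v(-t_v)_+^2.$$

Define weights and gates by

$$\beta_v\triangleq\frac{\mathrm e^{\ell_v/\eta}}{\sum_u\mathrm e^{\ell_u/\eta}},\qquad G_v\triangleq\sigma(t_v-1)\,\sigma(4\beta_v-2).$$

The gate $G_v$ and its derivatives vanish unless $t_v>1$ and $\beta_v>\frac12$. At any point, this occurs for at most one $v$.

The remaining variables, collected in $\xi$, are blocks $\xi_{v,j}\in\mathbb R^D$ for $v\in V$ and $1\leqslant j\leqslant T$, and an exit block $\xi_*\in\mathbb R^D$. Each block has a hidden unit vector, its *key*, denoted by $e_{v,j}$ or $e_*$. Put

$$z_{v,j}\triangleq e_{v,j}^{\mathrm T}\xi_{v,j}-\tfrac12\sqrt{1+\|\xi_{v,j}\|^2},\qquad b_{v,j}\triangleq\sigma(z_{v,j}-1).$$

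Define $z_*$ in the same way, and set $b_{v,0}\triangleq1$ and $b_{v,T+1}\triangleq0$. The chain of site $v$ consists of the two sums

$$R_v\triangleq\sum_{j=1}^T\big(h(z_{v,j})+b_{v,j+1}\chi(z_{v,j})\big),\qquad S_v\triangleq\sum_{j=1}^Tb_{v,j-1}\chi(z_{v,j}).$$

The sum $R_v$ holds discovered keys in place and fills gaps behind them. The sum $S_v$ reveals the next key.

Finally, fix a hidden site $v^*$. In the variables $x=(\eta^{-3}y,\eta^{-3}t,\xi)$, with $x_0=0$, the problem is to minimize

$$f\triangleq F+\eta^4\Big[\tfrac12\|\xi\|^2+\sum_v\big(\sigma(t_v)R_v+G_vS_v\big)+b_{v^*,T}\,\chi(z_*)\Big]\tag{4.6}$$

subject to

$$c_i\triangleq10-8\zeta(y_i)-24\eta^4(z_*)_+^2\leqslant0,\qquad i=1,2.\tag{4.7}$$

Here $B_i=[0,1]$, so $\theta_i=(c_i)_+$. We first verify smoothness and boundedness.

LEMMA 4.4 Assumption 2.1(a) and (b) hold with $\Delta=13$ and $L=\gamma_1\eta^4$, where $\gamma_1\geqslant1$ is an absolute constant.

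*Proof.* We have $c_i\leqslant10$ and $f(0)\leqslant4+\eta\log N\leqslant5$. The bracket in (4.6) is non-negative. With $r=\operatorname{dist}(y,[0,2]^2)$, it follows that $f\geqslant-7-\sqrt8\,r+2r^2\geqslant-8$. This proves (b).

For (a), first differentiate in $(y,t,\xi)$. The functions are continuously differentiable and piecewise $C^2$, so it suffices to bound their Hessians.

Each $\ell_u$ has gradient $O(1)$ and Hessian $O(N)=O(\eta^{-1})$. Hence $F$ has Hessian $O(\eta^{-1})$, while $G_v$ has gradient $O(\eta^{-1})$ and Hessian $O(\eta^{-2})$.

The functions $R_v$ and $S_v$ have values $O(T)$, gradients $O(\sqrt T)$ and block tridiagonal Hessians of norm $O(1)$. The products $\sigma(t_v)R_v$ depend on disjoint sets of variables, and at most one gate is active. Since $T\leqslant\eta^{-4}$, the Hessian of $f$ is $O(\eta^{-2})$ in the $(y,t)$ block, $O(\eta)$ in the mixed block and $O(\eta^4)$ in the $\xi$ block. In the variables $x$, all three are $O(\eta^4)$.

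The same bound holds for $c_i$, because $\|\nabla z_*\|$ and $(z_*)_+\|\nabla^2z_*\|$ are $O(1)$. □

The next lemma shows that stationarity for multipliers near a site forces its chain to be complete.

LEMMA 4.5 Let $v\in V$ and $\lambda\in[0,2]^2$. Suppose that $q=1$ or $\|\lambda-v\|_\infty\leqslant2\gamma_0/N$. If

$$\|\nabla_x(f+\lambda^{\mathrm T}c)\|\leqslant\eta^4/3,\tag{4.8}$$

then $b_{v,T}=1$.

*Proof.* *Step 1: a single block.* Consider one block $\bar\xi$ and its function $z$. The corresponding part of the gradient is $\eta^4(\bar\xi-\alpha\nabla z)$ for a scalar $\alpha$, so $\|\bar\xi-\alpha\nabla z\|\leqslant\frac13$. Direct calculation gives $\frac12\leqslant\|\nabla z\|\leqslant\frac32$ and $\bar\xi^{\mathrm T}\nabla z\leqslant z+\frac12$. Taking the inner product with $\nabla z$, we obtain from (4.8) alone that

$$z\geqslant\alpha/4-1\qquad\text{whenever }\alpha\geqslant0.\tag{4.9}$$

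*Step 2: a single chain.* Let $u$ be any site with $t_u\geqslant1$. For block $(u,j)$,

$$\alpha=-h'(z)-(b_{u,j+1}+G_ub_{u,j-1})\chi'(z)-\sigma'(z-1)X,$$

where $X\in[0,2\max\chi]$ comes from the neighbouring blocks, possibly including the exit block. The last term vanishes unless $z\in[1,2]$. Hence $\alpha\geqslant0$ always, and $\alpha\geqslant13$ if $z\in[\frac14,2]$.

By (4.9), the block is therefore either *off*, with $-1\leqslant z<\frac14$ and $b_{u,j}=0$, or *on*, with $z>2$, $b_{u,j}=1$ and $\chi(z)=0$. Moreover,

$$b_{u,j+1}+G_ub_{u,j-1}\geqslant1\quad\Longrightarrow\quad\text{block }(u,j)\text{ is on}.\tag{4.10}$$

Indeed, an off block would then have $\alpha\geqslant6$, and so $z\geqslant\frac12$. It follows that the on blocks form an initial segment of the chain. At most one term of $S_u$ is nonzero, so $S_u\leqslant\max\chi$.

Consequently, $\eta^4\sum_uG_uS_u$ has gradient $O(\eta^3)$ in $(y,t)$. For small $\gamma_0$, (4.8) now gives

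$$\Big\|\nabla_{(y,t)}\Big(F+\eta^4\sum_u\sigma(t_u)R_u+\lambda^{\mathrm T}c\Big)\Big\|\leqslant\eta.\tag{4.11}$$

*Step 3: $\beta_v\geqslant\frac34$.* This is immediate for $q=1$. Otherwise, let $\bar u=\sum_u\beta_uu$ and let $\bar y$ be the projection of $y$ onto $[0,2]^2$. By (4.11),

$$|\bar u_i+4(y_i-\bar y_i)-8\lambda_i\zeta'(y_i)|\leqslant\eta.$$

Both $\bar u_i$ and $8\lambda_i\zeta'(y_i)$ lie in $[0,2]$. Thus $y\in[-1,3]^2$, where $8\zeta'(y_i)=1$. For $\hat y$ as in (4.5), we have $(y-\bar y)^{\mathrm T}(y-\hat y)\geqslant0$ and $\|y-\hat y\|_1\leqslant6$. Hence

$$(\bar u-v)^{\mathrm T}(y-\hat y)\leqslant6(2\gamma_0/N+\eta).$$

The entropy of $\beta$ is at most $\log N$, so $\sum_u\beta_u\ell_u\geqslant\ell_v-\eta\log N$. Combining this with (4.5) gives

$$\frac{1-\beta_v}{2N}\leqslant(\bar u-v)^{\mathrm T}(y-\hat y)+\eta\log N\leqslant\frac{19\gamma_0}N.$$

The claim follows for small $\gamma_0$.

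*Step 4: the gate opens.* Consider the $t_v$ component of the gradient in (4.11). By (4.4), it is at most $-2$ if $t_v\leqslant-1$. If $-1\leqslant t_v\leqslant2$, it is at most

$$-\tfrac3{32}\Gamma+2\eta^4T(\max h+\max\chi)\leqslant-\tfrac1{16}\Gamma<-\eta$$

for small $\gamma_0$. Both cases contradict (4.11). Thus $t_v>2$ and $G_v=1$. Starting from $b_{v,0}=1$, induction with (4.10) shows that every block of chain $v$ is on. □

We can now verify Assumption 2.1(c). Set $\delta\triangleq\eta^4/(90\gamma_1)$, so that $\sqrt{10L\delta}=\eta^4/3$.

LEMMA 4.6 If $q=1$ or $\rho\leqslant\gamma_0/N$, then $v^*+[0,\rho]^2$ lies in $\Pi$ and consists of adequate vectors.

*Proof.* The inclusion holds because $\rho\leqslant1/q$. Let $\pi$ lie in this square, and suppose that $\mathrm{mred}_\pi(x)\leqslant\delta$ but $x$ is not nearly feasible. By (2.1), there is a $\lambda$ with $0\leqslant\lambda\leqslant\pi$ that satisfies (4.8) and

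$$(\pi_i-\lambda_i)c_i(x)\leqslant\delta\qquad\text{whenever }c_i(x)>0.$$

Some $c_i(x)$ exceeds $2\delta$, so $\lambda_1+\lambda_2\geqslant\frac12$. For the exit block,

$$\alpha=-b_{v^*,T}\chi'(z_*)+48(\lambda_1+\lambda_2)(z_*)_+\geqslant24(z_*)_+,$$

and (4.9) gives $-1\leqslant z_*\leqslant\frac15$.

Both constraints therefore have $c_i(x)\geqslant1$, which implies $\|\lambda-v^*\|_\infty\leqslant\rho+\delta$. Lemma 4.5 applies and gives $b_{v^*,T}=1$. But then $\alpha\geqslant6$ and $z_*\geqslant\frac12$, a contradiction. □

### 4.3 *Counting evaluations*

Choose $v^*$ uniformly from $V$ and the keys uniformly from the unit sphere, all independently. Take $D$ so large that $NT(NT+1)\mathrm e^{-D/8}\leqslant\frac14$.

LEMMA 4.7 For any method, with probability at least $\frac12$, its first $\lfloor NT/4\rfloor$ evaluation points all satisfy $c_1,c_2\geqslant2$.

*Proof.* Condition on the random choices of the method. We run it against a simulated oracle with counters $k_v$, initially zero. The keys $e_{v,j}$ with $j\leqslant k_v$ are called *released*.

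The oracle answers from (4.6) and (4.7) with two changes. It deletes the terms containing $z_*$. For $j>k_v$, it replaces $b_{v,j}$ by $0$ and $h(z_{v,j})$ by $h(0)$.

An unreleased key can then affect the answer only through a term $G_vb_{v,k_v}\chi(z_{v,k_v+1})$ with $\beta_v>\frac12$ and $k_v<T$. There is at most one such $v$, and it is determined by the query alone. After answering, the oracle increases that counter by one.

The simulated run is independent of $v^*$ and $e_*$. Conditionally on the keys released so far, the other keys remain independent and uniform.

Call a query *lucky* if $z_*>0$ or if $z_{v,j}>0$ for some $j>k_v$. For a fixed vector $\bar\xi$ and a uniform unit vector $e\in\mathbb R^D$, the probability that $e^{\mathrm T}\bar\xi>\frac12\|\bar\xi\|$ is at most $\mathrm e^{-D/8}$ (Ball, 1997). Hence a lucky query occurs among the first $NT$ with probability at most $\frac14$.

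After $\lfloor NT/4\rfloor$ queries, at most $N/4$ counters equal $T$. So $k_{v^*}=T$ with probability at most $\frac14$.

If a query is not lucky and $k_{v^*}<T$, the simulated values and gradients are the true ones. With probability at least $\frac12$, the two runs therefore agree for $\lfloor NT/4\rfloor$ queries, and each of these has $z_*\leqslant0$. □

The main result follows.

THEOREM 4.8 There is an absolute constant $K_0$ such that, for all $K\geqslant K_0$ and $\rho\in[0,1]$, the randomized first-order complexities under Assumption 2.1 satisfy

$$\mathcal C_1(K,\rho)=\Theta(K),\qquad\mathcal C_2(K,\rho)=\Theta\big(K\log(2+\min\{1/\rho,K\})\big).$$

*Proof.* The upper bounds are Theorem 3.4. For the lower bounds, define $\eta$ by $K=13/\delta=1170\gamma_1\eta^{-4}$, and choose $K_0$ so that $\eta\leqslant\gamma_0$.

For $p=2$, let $q$ be the largest positive integer with $q^4\eta\leqslant\gamma_0$ and $q^2\rho\leqslant\gamma_0$, or $q=1$ if there is none. Then

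$$\log3q=\Omega\big(\log(2+\min\{1/\rho,K\})\big).$$

By Lemmas 4.4 and 4.6, every realization of (4.6)–(4.7) satisfies Assumption 2.1. By Lemma 4.7, the cost of any method, averaged over the realizations, is at least

$$NT/8=\Omega(N\Gamma\eta^{-4})=\Omega(K\log3q).$$

For $p=1$, take $q=1$ and delete $c_2$. The proofs apply with $\lambda_2=0$ and give $\Omega(K)$. □

When $q=1$, every $\pi\in\Pi$ is adequate. Thus $\Theta(K)$ is also the optimal cost when an adequate vector is supplied.

### 4.4 *Two consequences*

The logarithm does not depend on the nonsmoothness of (1.2). It is already present for weighted sums of three smooth objectives.

COROLLARY 4.9 Consider scalar functions $f,c_1,c_2$, in unrestricted dimension, with $L$-Lipschitz gradients, $f(x_0)-\inf f\leqslant\Delta$ and $0\leqslant c_i\leqslant\Delta$. Suppose that the evaluation points of a method must include, for every $\pi\in[1,2]^2$, a point with $\|\nabla(f+\pi^{\mathrm T}c)\|\leqslant\varepsilon$. For sufficiently large $K'\triangleq L\Delta/\varepsilon^2$, its worst-case expected number of evaluations is $\Omega(K'\log K')$.

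*Proof.* Delete the terms containing $z_*$ from (4.6) and (4.7). Lemmas 4.4 and 4.5 remain valid. Take $\varepsilon=\eta^4/3$, so that $K'=117\gamma_1\eta^{-4}$, and take the largest $q$ with $q^4\eta\leqslant\gamma_0$.

By Lemma 4.5, the method must query, for each site $v$, a point with $b_{v,T}=1$. In the simulation of Lemma 4.7, such a query is lucky unless $k_v=T$. With probability at least $\frac34$, it therefore needs at least $NT$ evaluations. □

Lemma 4.3 also shows directly that no mean-zero rule explores the plane faster than simple random walk, beyond a constant factor.

COROLLARY 4.10 Let $(X_j)$ be a martingale in $\mathbb Z^2$ with $X_0=0$ and $\mathbb E[\|X_{j+1}-X_j\|^2\mid\mathcal F_j]\leqslant1$. For $k\geqslant2$, the expected number of distinct points among $X_0,\dots,X_k$ is $O(k/\log k)$.

*Proof.* Put $q=\lceil\sqrt k\rceil$ and partition $\mathbb Z^2$ into $q\times q$ boxes. By Doob's inequality, the expected number of boxes visited is $O(1)$.

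Fix one box and identify it with $V$ by scaling and translation. Write $\tilde X_j$ for the transformed process. For $\tau\in\{0,1\}^V$, choose slopes $y_v\in Y_v$ and define

$$\Psi_\tau(w)\triangleq\max_v\big(\psi_v(\tau)+y_v^{\mathrm T}(w-v)\big).$$

This function is convex and $\sqrt2$-Lipschitz, and it equals $\psi(\tau)$ on $V$.

Let $\tau^j$ indicate the sites visited by time $j$. By Jensen's inequality, a move of $\tilde X$ does not decrease $\Psi_{\tau^j}(\tilde X_j)$ in conditional mean. By Lemma 4.3, marking a newly visited site increases it by at least $\Gamma$.

Condition on the first entry into the box, at a time $S\leqslant k$. The expected total increase from then until time $k$ is at most

$$10+\sqrt2\,\mathbb E\big[\|X_k-X_S\|\mid\mathcal F_S\big]/q\leqslant12.$$

The conditional expected number of sites visited in the box is thus at most $1+12/\Gamma=O(k/\log k)$. Summing over the boxes proves the claim. □

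Simple random walk attains this order (Dvoretzky & Erdős, 1951). A sublinear bound on the range of the balanced excited random walk, which is such a martingale, was proved by Angel *et al.* (2023).

## 5. Final remarks

For the problem class studied here, an interval of penalty parameters costs only a constant factor more than a known adequate value. A square of parameters costs a logarithmic factor, and no first-order method avoids it. The one-parameter setting of Curtis & Nocedal (2008) is therefore special. The proof of Theorem 3.4 uses the steps only through their guaranteed decrease, so it also applies to other step computations that guarantee progress at some grid value.

Three limitations should be noted. First, adequacy is not assumed to persist when the parameters increase. If it is known to persist, the upper corner of the box can be used and there is nothing to search for. Second, the hard problems have dimension growing with $K$, and the bounds count evaluations rather than subproblem solves. Third, the matching upper bound for two parameters uses randomization. The lower bound also holds for deterministic methods, but we have not determined whether they can attain it.
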